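\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\bSig{\boldsymbol{\Sigma}}
\def\eps{\varepsilon}
\def\E{\mathrm{E}}
\def\tr{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{A weighted graphical lasso that is rate-optimal for every degree sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted versions of the graphical lasso are used to estimate networks with hubs. For $p$ nodes, $q$ edges and $n$ observations, McGillivray, Khalili and Stephens bounded their squared Frobenius error by a multiple of $(p+q)(\log p)/n$, whether or not hubs are present. We construct data-driven weights for which the bound becomes $(p+H)/n$, where $H=\sum_j d_{(j)}\log(e^2j/d_{(j)})$ and $d_{(1)}\ge\cdots\ge d_{(p)}$ are the degrees of the network. The order of $H$ lies between $q$ and $q\log p$, and it is $q$ for networks made of densely connected hubs. We assume only that the precision matrix has bounded spectrum and that $p+H=o(n)$. The weights are computed in polynomial time, without knowledge of the hubs or of the degrees. For every degree sequence we prove a matching minimax lower bound, so neither the rate nor the sample size condition can be improved. We also show that an estimator which avoids false edges must lose the logarithmic factor, even on a star.
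\end{abstract}

\end{frontmatter}

\section{Introduction}

In a Gaussian graphical model, the edges of a network on $p$ variables are the non-zero off-diagonal entries of the precision matrix $\Theta_0$. The standard estimator of $\Theta_0$ is the graphical lasso \cite{YL,FHT}, which adds an $L_1$-penalty to the negative log-likelihood. For a network with $q$ edges and a sample of size $n$, its squared Frobenius error is $O_p\{(p+q)(\log p)/n\}$ when this quantity tends to zero \cite{Rothman}; see \cite{LamFan} for other penalties and \cite{JvdG} for non-asymptotic bounds. Reweighting removes the logarithm if every edge is stronger than a multiple of $\{(\log p)/n\}^{1/2}$ \cite{Sun}. Without such an assumption, minimax rates are known for classes defined by the number of non-zero entries, per row or in total, of $\Theta_0$ or of its Cholesky factor \cite{CLZ,Verzelen}.

These classes do not distinguish a network with hubs from one whose edges are spread evenly. Several penalties have been designed to exploit unequal degrees \cite{LiuIhler,Defazio,Tan,Tang}, and the last of these uses the ranking of the nodes by degree. There are also guarantees for detecting hubs \cite{Gomez} and lower bounds for selecting power-law graphs \cite{Tandon}. The work closest to ours is that of McGillivray, Khalili and Stephens \cite{MKS}, who weight the $L_1$-penalty by row and column sums of a pilot estimator. Their main result (Theorem 1 of \cite{MKS}) is that a suitably weighted graphical lasso satisfies
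\begin{equation}\label{old}
\|\widehat\Theta_n-\Theta_0\|_F=O_p\Big[\Big\{\frac{(p+q)\log p}{n}\Big\}^{1/2}\Big]\qquad\text{if }(p+q)\log p=o(n),
\end{equation}
provided the spectrum of $\Theta_0$ is bounded and its non-zero entries are bounded away from zero. This is the rate of the unweighted estimator. Moreover, the two assumptions together force all degrees to be bounded.

In this paper, we determine how much can be gained from hub structure, and we show that a weighted graphical lasso gains all of it. With the degrees sorted as $d_{(1)}\ge\cdots\ge d_{(p)}$, our estimator satisfies
\begin{equation}\label{new}
\|\widehat\Theta_n-\Theta_0\|_F=O_p\Big[\Big(\frac{p+H}{n}\Big)^{1/2}\Big]\qquad\text{if }p+H=o(n),\qquad H=\sum_{j=1}^p d_{(j)}\log\frac{e^2j}{d_{(j)}}.
\end{equation}
No condition is placed on the strength of the edges or on the degrees. The rate \eqref{new} is never slower than \eqref{old}. For networks made of dense hubs, the logarithm disappears from both the rate and the sample size condition. For each degree sequence, \eqref{new} is minimax optimal, even among estimators that are told the degree of every node. We are not aware of an earlier result that gives this rate for general degree sequences, with or without a constraint on computation.

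Section \ref{sec:setup} fixes the model and Section \ref{sec:method} defines the weights. The results are stated in Section \ref{sec:theory} and evaluated for several networks in Section \ref{sec:examples}. Section \ref{sec:concl} discusses their limitations. All proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

We observe $n$ independent vectors from $N_p({\bf 0},\bSig_0)$, where $p\ge2$ may depend on $n$. Write $\bSig_0=(\sigma^0_{ij})$ and $\Theta_0=\bSig_0^{-1}=(\theta^0_{ij})$. Graphs are simple, have node set $[p]=\{1,\ldots,p\}$, and are identified with their edge sets. The true graph is $T=\{\{i,j\}:i\ne j,\ \theta^0_{ij}\ne0\}$, and $q=|T|$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. We put $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

Let $S=(s_{ij})$ be a positive definite sample covariance matrix, and let $\lambda_{ij}=\lambda_{ji}\in[0,\infty]$ with $\lambda_{ii}=0$. The weighted graphical lasso estimator is
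\begin{equation}\label{wgl}
\widehat\Theta_n=\operatorname*{arg\,max}_{\Theta\succ0}\Big\{\log\det\Theta-\tr(S\Theta)-\sum_{i\ne j}\lambda_{ij}|\theta_{ij}|\Big\},
\end{equation}
where $\lambda_{ij}=\infty$ imposes $\theta_{ij}=0$. The maximizer exists and is unique. The estimators of \cite{FFW,MKS} are of this form.

For a graph $G$ with sorted degrees $d_{(1)}\ge\cdots\ge d_{(p)}$, define
\[
H(G)=\sum_{j:\,d_{(j)}>0}d_{(j)}\log\big(e^2j/d_{(j)}\big).
\]
Individual terms may be negative, but $H(G)\ge2|G|$ by Proposition \ref{prop:H} below.

\section{Degree-Adaptive Weighted Graphical Lasso}\label{sec:method}

Suppose for a moment that the degrees are known and that the nodes are labelled so that $d_1\ge\cdots\ge d_p$. At most $2e^{\ell}q$ pairs $(i,j)$ satisfy $j\le e^{\ell}d_i$, and on so few pairs a penalty of order $(\ell/n)^{1/2}$ controls the noise. This suggests the weight $\{1+\log_+(j/d_i)\}^{1/2}$ for $i<j$. The degrees cannot be estimated, however, since edges may be arbitrarily weak. For each level $\ell$, we therefore look for a small set $B_\ell$ that contains most of the edges in such a region whose strength exceeds a multiple of $(\ell/n)^{1/2}$.

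Split the sample into four groups of size $m=\lfloor n/4\rfloor\ge p$, with sample covariance matrices $S^{(k)}=m^{-1}\sum{\bf x}{\bf x}^\top$, the sum being over group $k$. For $k=1,2,3$ and $i\ne j$, let $Z^{(k)}_{ij}$ be $\sqrt m$ times the absolute sample partial correlation:
\[
Z^{(k)}_{ij}=\sqrt m\,|\tilde\theta_{ij}|/(\tilde\theta_{ii}\tilde\theta_{jj})^{1/2},\qquad (\tilde\theta_{ij})=(S^{(k)})^{-1}.
\]
Let $L=\lceil(\log p)/24\rceil$ and $B_L=[p]\times[p]$. For each integer $1\le\ell<L$, put
\[
\eps=e^{-\ell},\qquad g(z)=\big[\min\{1,(z-5\sqrt\ell)_+\}\big]^2,\qquad A^{(k)}_{ij}=g(Z^{(k)}_{ij})-\delta\quad(i\ne j),\qquad A^{(k)}_{ii}=0.
\]
Here $\delta=\E g(Z)$, where $Z\ge0$ and $Z^2/m$ has the Beta$\{1/2,(m-p+1)/2\}$ distribution. This is the law of $Z^{(k)}_{ij}$ when $\theta^0_{ij}=0$. Let $b$ range over the powers of two in $[\eps^2\sqrt p,\ \eps^{12}p]$, and let $\kappa_1,\kappa_2>0$ be tuning constants.

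\begin{enumerate}
\item[1.] \emph{Row sums.} With $x_i=\sum_jA^{(1)}_{ij}$, let $I_\infty=\{i:x_i>\eps^{12}p\}$ and $I_b=\{i:b\le x_i<2b\}$.

\item[2.] \emph{Column sums.} Let $J_b=\{j:\sum_{i\in I_b}A^{(2)}_{ij}\ge y_b\}$, where
\[
y_b=\psi_b(1+\delta|I_b|)^{1/2},\qquad \psi_b=\min\big\{(p/b)^{1/4},\ \eps^{-4}(b/\sqrt p)^{1/2}\big\}.
\]

\item[3.] \emph{Spectral cleaning.} Obtain $M_b$ from the $I_b\times J_b$ submatrix of $A^{(3)}$ by replacing each singular value $s$ with $\{s-\kappa_1(|I_b|+|J_b|)^{1/2}\}_+$. Let
\[
\widehat I_b=\Big\{i\in I_b:\sum_j(M_b)_{ij}^2>\eps^4b\Big\},\qquad
\widehat J_b=\Big\{j\in J_b:\sum_i(M_b)_{ij}^2>\eps^4\|M_b\|_F^2/b\Big\}.
\]
Both sets are empty if $I_b$ or $J_b$ is empty.
\end{enumerate}
Set $B_\ell=(I_\infty\times[p])\cup\bigcup_b(\widehat I_b\times\widehat J_b)$. The \emph{degree-adaptive estimator} is \eqref{wgl} with $S=S^{(4)}$ and
\begin{equation}\label{weights}
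\lambda_{ij}=\kappa_2(\ell_{ij}/m)^{1/2},\qquad \ell_{ij}=\min\{\ell:(i,j)\in B_\ell\text{ or }(j,i)\in B_\ell\},\qquad i\ne j.
\end{equation}

The individual steps come from work on hidden cliques and submatrices: degree tests \cite{Kucera,DGP}, spectral methods \cite{AKS}, their combination with thresholding or screening \cite{CLR,YMB}, and singular value thresholding \cite{Chatterjee}. Step 3 is included because row sums alone select too many rows when $b$ is close to $\sqrt p$.\\

\noindent{\bf Numerical Algorithm:} The weights require three matrix inversions, $L-1$ one-dimensional integrals and $O(\log^2p)$ singular value decompositions. They are then passed to a single run of the algorithm of \cite{FHT}.

\section{Theoretical Properties}\label{sec:theory}

We use one assumption, which is Condition 1 of \cite{MKS}.\\

\noindent\emph{Condition 1:} All eigenvalues of $\Theta_0$ lie in $[\tau_1,\tau_2]$, for constants $0<\tau_1<\tau_2<\infty$.\\

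Condition 2 of \cite{MKS} asks in addition that $|\theta^0_{ij}|\ge\tau_3>0$ on $T$. Since $\sum_j(\theta^0_{ij})^2\le\tau_2^2$, it bounds every degree by $(\tau_2/\tau_3)^2$, and we do not impose it. Below, $c$ and $C$ are positive constants that depend only on $(\tau_1,\tau_2)$ and may change from line to line.

We begin with a deterministic bound that holds for all weights. It is a log-determinant analogue of the risk bound for soft thresholding \cite{DJ}.

\begin{theorem}\label{thm:any}
(Arbitrary weights) Suppose Condition 1 holds. Let $K=3(\tau_2+1/\tau_1)$ and
\[
\rho^2=\sum_{i,j}\big(|s_{ij}-\sigma^0_{ij}|-\lambda_{ij}\big)_+^2+\sum_{i,j}\min\big(|\theta^0_{ij}|,\lambda_{ij}\big)^2 .
\]
If $K\rho\le1/2$, then the estimator \eqref{wgl} satisfies $\|\widehat\Theta_n-\Theta_0\|_F\le3\tau_2K\rho$.
\end{theorem}

The proof of \eqref{old} in \cite{MKS} uses penalties that dominate $|s_{ij}-\sigma^0_{ij}|$ on the non-edges and are $O_p[\{(\log p)/n\}^{1/2}]$ on the edges. For these, $\rho^2=O_p\{(p+q\log p)/n\}$, so Theorem \ref{thm:any} recovers \eqref{old}. It also permits small penalties on some non-edges and large penalties on weak edges. Our main result relies on both.

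\begin{theorem}\label{thm:main}
(Consistency) There are $\kappa_1,\kappa_2$, depending only on $(\tau_1,\tau_2)$, with the following property. Suppose Condition 1 holds, and let
\[
R=\min_G\Big\{p+H(G)+n\sum_{i<j,\ \{i,j\}\notin G}(\theta^0_{ij})^2\Big\},
\]
where the minimum is over all graphs. For every $x\ge1$ such that $xR\le cn$, the degree-adaptive estimator satisfies
\[
P\big(\|\widehat\Theta_n-\Theta_0\|_F^2>CxR/n\big)\le1/x .
\]
In particular, $R\le p+H(T)$, and \eqref{new} holds with $H=H(T)$.
\end{theorem}

The minimum over $G$ allows us to add edges to $T$, and to drop weak ones, before computing $H$. The theorem therefore also covers matrices that are only approximately sparse.

Given a graph $G$, let $\mathcal G(G)$ be the set of graphs in which every node has the same degree as in $G$. Let $\mathcal P(G)$ consist of the matrices $\Theta_0$ that satisfy Condition 1 and whose graph $T$ is contained in a member of $\mathcal G(G)$. On this class $R\le p+H(G)$.

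\begin{theorem}\label{thm:lower}
(Optimality) For all $n\ge1$ and $p\ge2$, every graph $G$ and every estimator $\check\Theta$,
\[
\sup_{\Theta_0\in\mathcal P(G)}P\Big[\|\check\Theta-\Theta_0\|_F^2\ge c\min\Big\{1,\frac{p+H(G)}{n}\Big\}\Big]\ge\frac1{16}.
\]
\end{theorem}

Thus uniformly consistent estimation in Frobenius norm over $\mathcal P(G_n)$ is possible if and only if $p+H(G_n)=o(n)$. Whenever it is possible, the degree-adaptive estimator attains the minimax rate. The next result describes the size of $H$.

\begin{proposition}\label{prop:H}
For every non-empty graph $G$, with absolute constants $c$ and $C$:
\begin{itemize}
\item[{\bf(a)}] $2|G|\le H(G)\le2|G|\log\{e^2p^2/(2|G|)\}$;
\item[{\bf(b)}] $c\{|G|+\log|\mathcal G(G)|\}\le H(G)\le C\{|G|+\log|\mathcal G(G)|\}$.
\end{itemize}
\end{proposition}

By (a), \eqref{new} implies \eqref{old}. By (b), $p+H$ has the form familiar from model selection \cite{BM}: the number of parameters plus the logarithm of the number of competing models. Theorem \ref{thm:main} attains it without searching over those models. Much more precise formulas for $|\mathcal G(G)|$ exist under restrictions on the degrees \cite{MW,BH}, whereas (b) holds for every degree sequence.

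Theorem 2 of \cite{MKS} concerns sparsistency, that is, the absence of false edges with probability tending to one. We make no such claim, because uniform sparsistency is incompatible with the rate \eqref{new}. A conflict of this kind is known in regression \cite{LP}.

\begin{proposition}\label{prop:star}
Let $p\to\infty$ and $p\log p=o(n)$. Let $\mathcal S$ consist of the matrices that satisfy Condition 1 and whose edges all contain node $1$. If an estimator $\check\Theta$ satisfies
\[
\sup_{\Theta_0\in\mathcal S}P\big(\check\theta_{ij}\ne0\text{ for some }(i,j)\text{ with }\theta^0_{ij}=0\big)\to0,
\]
then $\sup_{\Theta_0\in\mathcal S}P\{\|\check\Theta-\Theta_0\|_F^2\ge c\,p(\log p)/n\}\to1$.
\end{proposition}

\noindent{\bf Remark 1:} The models in the proof of Proposition \ref{prop:star} are stars with about $p/2$ edges of strength of order $\{(\log p)/n\}^{1/2}$. For them, $\max_{i\ne j}|s_{ij}|\le C\{(\log p)/n\}^{1/2}$ with probability tending to one. A graphical lasso with a penalty above this level is diagonal. So is the estimator of \cite{MKS} built on it, since zeros of the pilot receive infinite weight. Both then have squared error at least $c\,p(\log p)/n$, while ours is $O_p(p/n)$.

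\section{Examples}\label{sec:examples}

Label the nodes of $G$ so that $d_1\ge\cdots\ge d_p$, write $j\sim i$ for adjacency, and let $H_+(G)=\sum_i\sum_{j\sim i}\log_+(j/d_i)$. We have $\sum_i\sum_{j\sim i}\log(j/d_i)=H(G)-4|G|$, and $\sum_{j\sim i}\log_+(d_i/j)\le\log(d_i^{d_i}/d_i!)\le d_i$ for each $i$. Hence
\begin{equation}\label{Hplus}
H_+(G)+2|G|\le H(G)\le H_+(G)+4|G|.
\end{equation}
We use \eqref{Hplus} to evaluate the squared error rate in three cases.

\begin{enumerate}
\item[(i)] \emph{Hubs in a sparse background}, as in \cite{Tan,MKS}. Suppose all but $s$ edges meet one of $h\ge1$ hubs. Obtain $G$ by joining each hub to every other node, and label the hubs first. Each term of $H_+(G)$ that involves a hub is at most $\log2$, and the other $2s$ terms are at most $\log p$. The rate is at most $(hp+s\log p)/n$. If $q\asymp hp$ and $s=O(q/\log p)$, this is $q/n$, the rate for a known graph. For a star, $p=o(n)$ suffices.

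\item[(ii)] \emph{Nested hubs.} Suppose that $j\sim i$ implies $j'\sim i$ for all $j'<j$ with $j'\ne i$. Then the degrees are non-increasing and $j\le d_i+1\le2d_i$ on the edges, so $H\le6q$ and the rate is $(p+q)/n$. An example is the graph with edges $\{\{i,j\}:i\ne j,\ ij\le p\}$. It has hubs of all sizes, with no separation between hubs and non-hubs.

\item[(iii)] \emph{No hubs.} For a $d$-regular graph, $H\asymp pd\log(ep/d)$. By Theorem \ref{thm:lower}, the logarithm cannot be removed.
\end{enumerate}

\section{Conclusions}\label{sec:concl}

For every degree sequence, the minimax squared Frobenius error has order $(p+H)/n$ throughout the range in which consistent estimation is possible. One weighted graphical lasso attains this order for all degree sequences at once. The gain over \eqref{old} is at most a factor of order $\log p$ in squared error, and no estimator can gain more.

The results concern rates. We have not optimized the constants or carried out simulations, and with the present constants the weights \eqref{weights} vary only when $p$ is very large. The tuning constants require bounds on the spectrum of $\Theta_0$, and the sample is split. A version calibrated for moderate dimensions and the case $p>n$ remain open.

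\section*{Appendix}

For a matrix $A$ and a set $U$ of ordered pairs, write $A(U)=\sum_{(i,j)\in U}A_{ij}$. Let $A_{IJ}$ denote the $I\times J$ submatrix. We use the following standard facts; see \cite{BLM,Vershynin}, and \cite{DS} for (F2) and \cite{Ball} for (F4).

\begin{itemize}
\item[(F1)] An $a$-Lipschitz function $f$ of a standard Gaussian vector satisfies $P(|f-\E f|>t)\le2e^{-t^2/(2a^2)}$.
\item[(F2)] For $m\ge p$, the singular values of an $m\times p$ standard Gaussian matrix are all within $\sqrt p+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.
\item[(F3)] Under Condition 1, a sample covariance matrix based on $m$ observations satisfies $\E(s_{ij}-\sigma^0_{ij})^4\le C/m^2$, and $P\{|s_{ij}-\sigma^0_{ij}|>C(t/m)^{1/2}\}\le2e^{-t}$ for $0<t\le m$.
\item[(F4)] A coordinate $r$ of a uniform point on the unit sphere of $\mathbb R^k$ satisfies $P(|r|>t)\le2e^{-kt^2/2}$.
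\item[(F5)] For probability measures $P,P'$ and bounded $f$, we have $\E_Pf\le\mathrm{KL}(P\|P')+\log\E_{P'}e^f$.
\end{itemize}

\noindent{\bf Proof of Theorem \ref{thm:any}:} Put $\Delta=\widehat\Theta_n-\Theta_0$, $\Gamma=\bSig_0-\widehat\Theta_n^{-1}$ and $\xi=S-\bSig_0$. Let $u_{ij}=(|\xi_{ij}|-\lambda_{ij})_+$ and $v_{ij}=\min(|\theta^0_{ij}|,\lambda_{ij})$. The optimality conditions for \eqref{wgl} say that $|\Gamma_{ij}+\xi_{ij}|\le\lambda_{ij}$, and that $\Gamma_{ij}+\xi_{ij}=-\lambda_{ij}\,\mathrm{sign}(\widehat\theta_{ij})$ when $\widehat\theta_{ij}\ne0$. There are three cases.
\begin{itemize}
\item If $|\Delta_{ij}|>|\theta^0_{ij}|$, then $\widehat\theta_{ij}$ is non-zero and has the sign of $\Delta_{ij}$, so $\Delta_{ij}\Gamma_{ij}\le|\Delta_{ij}|u_{ij}$.
\item If $|\Delta_{ij}|\le|\theta^0_{ij}|\le\lambda_{ij}$, then $\Delta_{ij}\Gamma_{ij}\le v_{ij}|\Gamma_{ij}|$.
\item Otherwise $v_{ij}=\lambda_{ij}$, and $|\Gamma_{ij}|\le u_{ij}+2v_{ij}$.
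\end{itemize}
Summing and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{D}
D:=\tr(\Delta\Gamma)\le3\rho(\|\Delta\|_F+\|\Gamma\|_F).
\end{equation}

Let $\alpha_1,\ldots,\alpha_p$ be the eigenvalues of $\bSig_0^{1/2}\widehat\Theta_n\bSig_0^{1/2}$, and let $\beta_k=\alpha_k+\alpha_k^{-1}-2\ge0$. Then $D=\sum_k\beta_k$ and $\max(\alpha_k,\alpha_k^{-1})\le D+2$. Since $(\alpha_k-1)^2=\alpha_k\beta_k$ and $(1-\alpha_k^{-1})^2=\beta_k/\alpha_k$,
\[
\|\Delta\|_F^2\le\tau_2^2\sum_k(\alpha_k-1)^2\le\tau_2^2D(D+2),\qquad
\|\Gamma\|_F^2\le\tau_1^{-2}\sum_k(1-\alpha_k^{-1})^2\le\tau_1^{-2}D(D+2).
\]
By \eqref{D}, $D\le K^2\rho^2(D+2)$. If $K\rho\le1/2$, this gives $D\le8K^2\rho^2/3\le2/3$. Therefore $D(D+2)\le9K^2\rho^2$, and the claim follows. $\blacksquare$\\

Three lemmas prepare the proof of Theorem \ref{thm:main}. In all three, Condition 1 holds, $m\ge16p$, and a level $1\le\ell<L$ is fixed, so that $p>\eps^{-24}$. The matrices $A^{(1)},A^{(2)},A^{(3)}$ are independent copies of one matrix $A$, and we write $\mu=\E A$. No constant depends on $\ell$.

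\begin{lemma}\label{lem:mean}
We have $\delta\le2\eps^6$. For $i\ne j$, $0\le\mu_{ij}\le\min\{1,Cm(\theta^0_{ij})^2\}$. There is a constant $C_1$ such that $\mu_{ij}\ge1/2$ whenever $i\ne j$ and $m(\theta^0_{ij})^2\ge C_1\ell$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:mean}:} Let $k=m-p+2\in[m/2,m]$. The sample partial correlation is the cosine between the residuals of columns $i$ and $j$ of the data, after projection on the other $p-2$ columns. Given those columns, the coordinates of the residuals in an orthonormal basis of the residual space are $k$ independent centred normal pairs. Their precision matrix is the $\{i,j\}$ principal submatrix of $\Theta_0$. Hence $Z_{ij}^2$ has the law of
\[
\frac{m(\zeta+\nu)^2}{(\zeta+\nu)^2+\chi^2_{k-1}},\qquad
\nu=\frac{|\theta^0_{ij}|\,\chi_k}{\{\theta^0_{ii}\theta^0_{jj}-(\theta^0_{ij})^2\}^{1/2}},
\]
where $\zeta\sim N(0,1)$, $\chi^2_{k-1}$ and $\chi^2_k$ are independent. The denominator of $\nu$ lies in $[\tau_1,\tau_2]$. When $\theta^0_{ij}=0$, this is the law that defines $\delta$, and (F4) gives $\delta\le2e^{-25\ell/4}\le2\eps^6<1/4$.

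Given the two chi-squared variables, $g(Z_{ij})=f(\zeta+\nu)$, where $f$ is even, non-decreasing on $[0,\infty)$ and takes values in $[0,1]$. The function $t\mapsto\E f(\zeta+t)$ is even and is minimized at $0$. Its second derivative is at most $\E|\zeta^2-1|\le2$ in absolute value. Thus $0\le\mu_{ij}\le\E\nu^2\le m(\theta^0_{ij})^2/\tau_1^2$, and clearly $\mu_{ij}\le1$.

With probability at least $3/4$, we have $|\zeta|\le C$, $\chi^2_{k-1}\le Cm$ and $\chi^2_k\ge cm$. On this event $Z_{ij}^2\ge\min\{m/2,c(\zeta+\nu)^2\}$. Since $36\ell\le m/2$, it follows that $Z_{ij}\ge6\sqrt\ell$ if $m(\theta^0_{ij})^2\ge C_1\ell$ with $C_1$ large. Then $g(Z_{ij})=1$, so $\mu_{ij}\ge3/4-\delta\ge1/2$. $\blacksquare$

\begin{lemma}\label{lem:conc}
{\bf(a)} For every non-random set $U$ of ordered pairs,
\[
\E\{A(U)-\mu(U)\}^4\le C\{1+\delta|U|+\mu(U)\}^2 .
\]
In particular, $\mathrm{var}\{A(U)\}\le C\{1+\delta|U|+\mu(U)\}$.

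{\bf(b)} Fix $\kappa_1$ large enough, depending only on $(\tau_1,\tau_2)$. For non-random $I$ and $J$, let $M$ be obtained from $A_{IJ}$ as in Step 3. Then
\[
\E\|M-\mu_{IJ}\|^2\le C(|I|+|J|),\qquad\E\|M\|_F^2\le C\{1+\mu(I\times J)\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:conc}:} Write the data matrix of one group as $Y\bSig_0^{1/2}$, with $Y$ standard Gaussian. Let $\Omega$ be the set of $Y$ whose singular values lie in $[\sqrt m/2,3\sqrt m/2]$. By (F2), $P(\Omega^c)\le2e^{-m/32}\le2e^{-p/2}$.

On $\Omega$, the eigenvalues of $S$ and of $\Lambda=\{\mathrm{diag}(S^{-1})\}^{-1/2}$ lie in $[c,C]$. For $Y,Y'\in\Omega$ we have
\[
\|S-S'\|_F\le Cm^{-1/2}\|Y-Y'\|_F,\quad S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1},\quad\|\Lambda-\Lambda'\|_F\le C\|S^{-1}-S'^{-1}\|_F.
\]
The $Z_{ij}$ are the absolute off-diagonal entries of $\sqrt m\,\Lambda S^{-1}\Lambda$. So $Y\mapsto Z$ is $C$-Lipschitz on $\Omega$ for the Frobenius norms. By Kirszbraun's theorem, its restriction to $\Omega$ has a $C$-Lipschitz extension $\widetilde Z$ to all $Y$. Let $\Xi_{ij}=g(\widetilde Z_{ij})-\E g(\widetilde Z_{ij})$ for $i\ne j$, and $\Xi_{ii}=0$. Then
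\begin{equation}\label{trunc}
\E\Big(\sum_{i,j}|A_{ij}-\mu_{ij}-\Xi_{ij}|\Big)^4\le16p^8P(\Omega^c)\le C.
\end{equation}

(a) We may assume that $U$ has no diagonal pairs. As $\sqrt g$ is 1-Lipschitz, $V=\{\sum_Ug(\widetilde Z_{ij})\}^{1/2}$ is a $C$-Lipschitz function of $Y$. Let $v=(\E V^2)^{1/2}$, so that $v^2\le\delta|U|+\mu(U)+C$. By (F1), $0\le v-\E V\le C$ and $\E(V-v)^8\le C$. The identity $\Xi(U)=(V-v)^2+2v(V-v)$ gives $\E\,\Xi(U)^4\le C(1+v^2)^2$. Now use \eqref{trunc}.

(b) Let $k=|I|+|J|$ and $\eta=\kappa_1\sqrt k$. For unit vectors $u$ and $u'$, the variable $u^\top\Xi_{IJ}u'$ is centred and $C$-Lipschitz in $Y$, because $g$ is 2-Lipschitz. By (F1) and a union bound over $1/4$-nets of the two spheres, $P(\|\Xi_{IJ}\|>t)\le2\cdot9^ke^{-ct^2}$. For large $\kappa_1$ it follows that
\[
\E(\|\Xi_{IJ}\|-\eta)_+^2\le Ce^{-k}.
\]
Since $\|M-A_{IJ}\|\le\eta$, this and \eqref{trunc} give the first bound.

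Soft thresholding of singular values is the proximal map of a multiple of the nuclear norm, so it is 1-Lipschitz in Frobenius norm. Comparing its values at $A_{IJ}$ and $\Xi_{IJ}$, we get
\[
\|M\|_F\le\sqrt k\,(\|\Xi_{IJ}\|-\eta)_++\|\mu_{IJ}\|_F+\|A-\mu-\Xi\|_F .
\]
The second bound follows, because $0\le\mu_{ij}\le1$ implies $\|\mu_{IJ}\|_F^2\le\mu(I\times J)$. $\blacksquare$\\

The next lemma is the main step. It says that $B_\ell$ is small, and yet misses little of the mass of $\mu$ in any fixed staircase-shaped region of comparable size. The construction of $B_\ell$ does not use the order of the labels, so the lemma applies under any non-random labelling of the nodes.

\begin{lemma}\label{lem:screen}
Let $Q=\sum_{i,j}\mu_{ij}$. For non-random $f_1,\ldots,f_p\ge0$, let $F=\{(i,j)\in[p]^2:i<j\le f_i\}$. Then
\[
\E|B_\ell|\le C\eps^{-24}(p+Q),\qquad\E\,\mu(F\setminus B_\ell)\le C\eps\Big(p+Q+\sum_if_i\Big).
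\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:screen}:} Write $u_b=b/\sqrt p$. On the range of $b$ we have $u_b\ge\eps^2$, $b\ge\eps^{-10}$ and $\psi_b\ge\eps^{-3}$. Summing geometric series gives
\begin{equation}\label{geo}
\sum_b\psi_b^{-2}\le C\eps^6,\qquad\sum_bb\psi_b^2\le C\eps^6p,\qquad\sum_b\psi_b/u_b\le C\eps^{-5}.
\end{equation}

\emph{Row sums.} Let $a_i=\E x_i=\sum_j\mu_{ij}$, and put
\[
Q_b=\sum_{i\in I_b}a_i,\qquad I_b^*=\{i\in I_b:a_i\ge b/2\},\qquad n_b=|I_b\setminus I_b^*|.
\]
The $I_b$ are disjoint, so $\sum_bQ_b\le Q$. Also $b|I_b^*|\le2Q_b$. A row counted by $n_b$ has $a_i<b/2$ and $x_i-a_i>b/2$. The fourth moment bound in Lemma \ref{lem:conc}(a) therefore gives
\[
\E n_b\le Cp(\delta p+b)^2/b^4=C\big(\delta\sqrt p/u_b^2+1/u_b\big)^2 .
\]
Consequently,
\begin{equation}\label{rows}
\sum_b\E|I_b|\le2\eps^{10}Q+C(\delta^2\eps^{-8}p+\eps^{-4})\le C\eps^4(p+Q).
\end{equation}
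Next, $y_b\le\psi_b\{1+(2\delta Q_b/b)^{1/2}+(\delta n_b)^{1/2}\}$. Using Jensen's inequality, $(\delta p)^{1/2}\le2b$ and \eqref{geo}, we obtain
\begin{equation}\label{by}
\sum_bb\,\E y_b\le C\sum_b\Big\{b\psi_b+\delta^{1/2}(\E Q_b+b\psi_b^2)+\delta^{3/2}p\,\psi_b/u_b\Big\}\le C\eps^3(p+Q).
\end{equation}

\emph{Column sums.} Condition on $A^{(1)}$ and fix $b$. Let $\gamma_j=\mu(I_b\times\{j\})$, so that $\sum_j\gamma_j=Q_b$, and let $v_b=1+\delta|I_b|\le y_b^2$. The $j$th column sum in Step 2 has mean $\gamma_j$ and variance at most $C(v_b+\gamma_j)$. At most $2Q_b/y_b$ columns have $\gamma_j\ge y_b/2$. Applying Chebyshev's inequality to the others,
\begin{equation}\label{cols}
\E(|J_b|\mid A^{(1)})\le2Q_b/y_b+C(pv_b+Q_b)/y_b^2\le C(\eps^3Q_b+p\psi_b^{-2}).
\end{equation}
We also have
\begin{equation}\label{lost}
\gamma_j\,P(j\notin J_b\mid A^{(1)})\le Cy_b .
\end{equation}
This is trivial if $\gamma_j\le2y_b$. Otherwise Chebyshev's inequality bounds the left side by $C(v_b/\gamma_j+1)\le Cy_b$.

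\emph{Spectral cleaning.} Let $e_b=\|M_b-\mu_{I_bJ_b}\|$, with norms of empty matrices equal to zero. Apply Lemma \ref{lem:conc}(b) given $A^{(1)}$ and $A^{(2)}$. There are at most $C\log p$ values of $b$, so \eqref{geo}, \eqref{rows} and \eqref{cols} yield
\begin{equation}\label{spec}
\sum_b\E e_b^2\le C\eps^3(p+Q),\qquad\sum_b\E\|M_b\|_F^2\le C(p+Q).
\end{equation}

\emph{Size of $B_\ell$.} By definition, $|\widehat I_b|\le\|M_b\|_F^2/(\eps^4b)$ and $|\widehat J_b|\le b/\eps^4$. By \eqref{spec}, the rectangles have expected total size at most $C\eps^{-8}(p+Q)$. At most $2Q/(\eps^{12}p)$ rows have $a_i\ge\eps^{12}p/2$. Since $\mathrm{var}(x_i)\le Cp$, each other row belongs to $I_\infty$ with probability at most $C\eps^{-24}/p$. Hence $p\,\E|I_\infty|\le C\eps^{-24}(p+Q)$, and the first claim follows.

\emph{Coverage.} We first discard three kinds of rows.
\begin{itemize}
\item Rows with $a_i<\eps f_i$ have total $\mu$-mass at most $\eps\sum_if_i$.
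\item In rows with $\eps f_i\le a_i<4\eps^2\sqrt p$, every pair in $F$ has $i<j<4\eps\sqrt p$. These pairs have total mass at most $16\eps^2p$.
\item A row with $a_i\ge4\eps^2\sqrt p$ has $|x_i-a_i|>a_i/2$ with probability at most $C(1+\delta p+a_i)/a_i^2\le C\eps^2$. The rows for which this happens have expected total mass at most $C\eps^2Q$.
\end{itemize}
Each remaining row $i$ has $x_i\ge2\eps^2\sqrt p$. If $i\in I_\infty$, the whole row lies in $B_\ell$. Otherwise $i\in I_b$ for some $b$, and $b/2\le a_i<4b$. In that case $i\in I_b^*$ and $f_i\le4b/\eps$. With $J_b^*=\{j\in[p]:j\le4b/\eps\}$, it remains to bound the mass of the sets $(I_b^*\times J_b^*)\setminus(\widehat I_b\times\widehat J_b)$. Each is covered by the three rectangles
\[
U_{b0}=I_b\times(J_b^*\setminus J_b),\quad
U_{b1}=(I_b^*\setminus\widehat I_b)\times(J_b^*\cap J_b),\quad
U_{b2}=I_b^*\times\{(J_b^*\cap J_b)\setminus\widehat J_b\}.
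\]
By \eqref{lost} and \eqref{by},
\[
\sum_b\E\mu(U_{b0})\le C\eps^{-1}\sum_bb\,\E y_b\le C\eps^2(p+Q).
\]
For $r=1,2$, the rectangle $U_{br}$ lies in $I_b\times J_b$ and has at most $8Q_b/\eps$ entries. Therefore
\[
\mu(U_{br})\le M_b(U_{br})+e_b(8Q_b/\eps)^{1/2}\le M_b(U_{br})+\eps Q_b+2\eps^{-2}e_b^2 .
\]
Finally, apply the Cauchy--Schwarz inequality along the rows of $U_{b1}$ and the columns of $U_{b2}$. The definitions of $\widehat I_b$ and $\widehat J_b$ give
\begin{align*}
M_b(U_{b1})&\le|I_b^*|\,(4b/\eps)^{1/2}(\eps^4b)^{1/2}\le4\eps Q_b,\\
M_b(U_{b2})&\le(4b/\eps)\,|I_b^*|^{1/2}\big(\eps^4\|M_b\|_F^2/b\big)^{1/2}\le2\eps\big(2Q_b+\|M_b\|_F^2\big).
\end{align*}
Summing over $b$ and using \eqref{spec} proves the second claim. $\blacksquare$\\

\noindent{\bf Proof of Theorem \ref{thm:main}:} By Theorem \ref{thm:any} and Markov's inequality, it suffices to prove that $\E\rho^2\le CR/n$ whenever $m\ge50p$. Indeed, for small $c$ the condition $xR\le cn$ ensures both $m\ge50p$ and $K^2CxR/n\le1/4$.

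Let $G$ attain the minimum that defines $R$, and label the nodes so that their degrees in $G$ satisfy $d_1\ge\cdots\ge d_p$. By \eqref{Hplus}, $H_+(G)+2|G|\le R$. Write $\mu^\ell$ and $Q^\ell$ for $\mu$ and $Q$ at level $\ell$. Lemma \ref{lem:mean} gives
\[
Q^\ell\le2|G|+Cm\sum_{i<j,\ \{i,j\}\notin G}(\theta^0_{ij})^2\le CR .
\]
By Lemma \ref{lem:screen}, $\E|B_\ell|\le Ce^{24\ell}R$ for $\ell<L$. This also holds for $\ell=L$, since $p\le e^{24L}$.

Consider the first sum in $\rho^2$, and let $\xi=S^{(4)}-\bSig_0$. The weights are independent of $\xi$, and $50\ell_{ij}\le50L\le m$. Fix $\kappa_2$ large enough that (F3) applies with $t=50\ell_{ij}$. Given the weights, the Cauchy--Schwarz inequality then shows that, for $i\ne j$,
\[
\E(|\xi_{ij}|-\lambda_{ij})_+^2\le\big\{\E\xi_{ij}^4\;P(|\xi_{ij}|>\lambda_{ij})\big\}^{1/2}\le Ce^{-25\ell_{ij}}/m .
\]
At most $2|B_\ell|$ ordered pairs have $\ell_{ij}=\ell$. Including the diagonal, the first sum has expectation at most
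\[
\frac Cm\Big(p+\sum_{\ell\le L}e^{-25\ell}\,\E|B_\ell|\Big)\le CR/m .
\]

In the second sum, the pairs outside $G$ contribute at most $2R/n$. For an edge $\{i,j\}\in G$ with $i<j$,
\[
m\min(|\theta^0_{ij}|,\lambda_{ij})^2\le C\min\{m(\theta^0_{ij})^2/C_1,\ \ell_{ij}\}\le C(1+|\mathcal L_{ij}|),
\]
where $\mathcal L_{ij}$ is the set of integers $1\le\ell<\ell_{ij}$ with $C_1\ell\le m(\theta^0_{ij})^2$. Every $\ell\in\mathcal L_{ij}$ satisfies $\ell<L$, $(i,j)\notin B_\ell$ and $\mu^\ell_{ij}\ge1/2$. If in addition $\ell\ge2\log_+(j/d_i)$, then $(i,j)$ lies in
\[
F_\ell=\{(i,j)\in[p]^2:i<j\le e^{\ell/2}d_i\}.
\]
Summing over the edges and applying Lemma \ref{lem:screen} with $f_i=e^{\ell/2}d_i$, we find
\[
\E\sum_{\{i,j\}\in G}|\mathcal L_{ij}|\le2H_+(G)+2\sum_{\ell<L}\E\,\mu^\ell(F_\ell\setminus B_\ell)
\le2R+C\sum_{\ell\ge1}e^{-\ell}\big(R+e^{\ell/2}|G|\big)\le CR .
\]
Thus the second sum also has expectation at most $CR/m$. Since $n\le8m$, the proof is complete. $\blacksquare$\\

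For the lower bound, we need many independent ways to rewire $G$ while keeping its degrees. A \emph{block} of size $N$ is a list of edges $\{i_1,j_1\},\ldots,\{i_N,j_N\}$ of $G$, with $2N$ distinct endpoints, such that none of the \emph{cross pairs} $\{i_u,j_v\}$, $u\ne v$, is an edge of $G$. Replacing these edges by $\{i_u,j_{\pi(u)}\}$, for a permutation $\pi$, preserves all degrees. For $N=2$ this is the classical switching operation; see \cite{MW} for its use in enumeration.

\begin{lemma}\label{lem:blocks}
Every graph $G$ has a possibly empty family of blocks, of sizes $N_t\ge64$, such that no two share an edge or a cross pair, and $W=\sum_tN_t\log N_t$ satisfies $H(G)\le16W+C|G|$. The constant $C$ is absolute.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:blocks}:} Label the nodes so that $d_1\ge\cdots\ge d_p$. Orient each edge as $(i,j)$ so that $j/d_i\ge i/d_j$, and call $\log_+(j/d_i)$ its cost. The total cost is at least $H_+(G)/2$. For integers $k\ge6$ and $0\le s\le\log_2p$, let $E_{ks}$ be the set of oriented edges with
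\[
16^k\le j/d_i<16^{k+1},\qquad2^s\le j<2^{s+1}.
\]
Treat these sets one at a time, in non-decreasing order of $k$. Call a pair \emph{occupied} if it is an edge of $G$ or a cross pair of a block already chosen. From the unused edges of $E_{ks}$, choose blocks of size $N=2^k$ with unoccupied cross pairs, for as long as this is possible.

We bound the number $r$ of edges of $E_{ks}$ that are left at that moment, assuming $r\ge1$. A node $i$ is an endpoint in at most $d_i$ blocks, each of size at most $N$. So it lies in at most $Nd_i$ occupied pairs. For leftover edges, write $(i,j)\to(i',j')$ if $j'=i$ or $\{i,j'\}$ is occupied. Each $j'\ge2^s$ has degree at most $d_{2^s}$, and $d_i<2^{s+1}16^{-k}$. Thus every leftover edge points to at most
\[
(Nd_i+1)d_{2^s}\le D:=4N16^{-k}2^sd_{2^s}
\]
leftover edges, itself included. The underlying undirected graph on the leftover edges has average degree at most $2D-2$. By Tur\'an's theorem, it has an independent set of size at least $r/(2D)$.

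Two members $(i,j)$ and $(i',j')$ of this set have $j'\ne i$ and $j\ne i'$, and the pairs $\{i,j'\}$ and $\{i',j\}$ are unoccupied. This also forces $i\ne i'$ and $j\ne j'$. Any $N$ members would therefore form a further block. Hence
\[
r<2DN=8\cdot4^{-k}2^sd_{2^s}.
\]

The degrees are non-increasing, so $\sum_s2^sd_{2^s}\le2\sum_jd_j=4|G|$. An edge of $E_{ks}$ costs at most $(k+1)\log16$. The leftover edges thus cost at most $\sum_k32\cdot4^{-k}|G|(k+1)\log16\le C|G|$ in total. An edge in no $E_{ks}$ costs at most $6\log16$. An edge in a block of size $N=2^k$ costs at most $8\log N$. It follows that $H_+(G)/2\le8W+C|G|$, and \eqref{Hplus} completes the proof. $\blacksquare$\\

\noindent{\bf Proof of Theorem \ref{thm:lower}:} We use a form of Fano's method. Let $V$ be uniform on a finite set $\mathcal V$ of symmetric matrices, each with off-diagonal support contained in a member of $\mathcal G(G)$. Suppose that, for some $w>0$ and all $V'\in\mathcal V$,
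\begin{equation}\label{prior}
\|V'\|_F^2=w,\qquad\E\exp\{\tr(VV')/2\}\le e^{w/4}.
\end{equation}
We first prove the lower bound with $w$ in place of $p+H(G)$.

Let $\bar\tau=(\tau_1+\tau_2)/2$, $c_0=\min\{1/8,(\tau_2-\tau_1)^2/(\tau_2+\tau_1)^2\}$ and $a=\{c_0/\max(n,w)\}^{1/2}$. Then $\|aV\|\le\sqrt{c_0}$, so $\Theta_V=\bar\tau(I_p+aV)$ belongs to $\mathcal P(G)$. Let $P_V$ be the law of the sample under $\Theta_V$, and $P_0$ its law under $\bar\tau I_p$. The eigenvalues $\alpha_k$ of $aV$ lie in $[-1/2,1/2]$, so
\[
\mathrm{KL}(P_V\|P_0)=\frac n2\sum_k\Big\{\frac1{1+\alpha_k}-1+\log(1+\alpha_k)\Big\}\le na^2w\le w/8 .
\]
Let $\check V\in\mathcal V$ minimize $\|\check\Theta-\Theta_{\check V}\|_F$. Apply (F5) to $f=\tr(V\check V)/2$. Take $P$ to be the joint law of $V$ and the sample, and $P'$ the product of the law of $V$ with $P_0$. By \eqref{prior}, $\E\,\tr(V\check V)\le3w/4$, and hence $\E\|V-\check V\|_F^2\ge w/2$. This squared distance never exceeds $4w$, so it is at least $w/4$ with probability at least $1/16$. On that event,
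\[
\|\check\Theta-\Theta_V\|_F^2\ge\bar\tau^2a^2\|V-\check V\|_F^2/4\ge c\min(1,w/n).
\]

We now give two families that satisfy \eqref{prior}. In the first, $V$ has independent random signs on the diagonal and on the edges of $G$, and zeros elsewhere. Then $w=p+2|G|$, and the expectation in \eqref{prior} is at most $\exp(p/8+|G|/2)\le e^{w/4}$.

The second family is used when $W>0$ in Lemma \ref{lem:blocks}. Rewire the blocks by independent uniform permutations $\pi_t$. The blocks share no edge or cross pair, so the resulting graph belongs to $\mathcal G(G)$. Let $V$ equal $(\log N_t)^{1/2}$ on the $N_t$ pairs $\{i_u,j_{\pi_t(u)}\}$ of block $t$, and zero elsewhere. Then $w=2W$ and $\tr(VV')/2=\sum_t\phi_t\log N_t$, where $\phi_t$ is the number of points at which $\pi_t$ and $\pi'_t$ agree. Since $\E\binom{\phi_t}{k}=1/k!$ for $k\le N_t$,
\[
\E N_t^{\phi_t}=\sum_{k=0}^{N_t}(N_t-1)^k/k!\le e^{N_t}.
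\]
As $\log N_t\ge4$, we have $\sum_tN_t\le W/4$, and \eqref{prior} holds.

By Lemma \ref{lem:blocks}, $\max(p+2|G|,2W)\ge c\{p+H(G)\}$, which proves the theorem. $\blacksquare$\\

\noindent{\bf Proof of Proposition \ref{prop:H}:} {\bf Part (a).} The lower bound is contained in \eqref{Hplus}. For the upper bound, use $j\le p$ and the concavity of $x\log(e^2p/x)$.

{\bf Part (b).} Distinct rewirings of the blocks in Lemma \ref{lem:blocks} give distinct graphs. So $\log|\mathcal G(G)|\ge\sum_t\log N_t!\ge3W/4$, which gives the upper bound on $H(G)$. For the lower bound, label the nodes by non-increasing degree and put $z_{ij}=\min\{1,(d_i/j)^2\}$, so that $\sum_jz_{ij}\le2d_i$. By \eqref{Hplus}, each $G'\in\mathcal G(G)$ satisfies
\[
\prod_i\prod_{j:\{i,j\}\in G'}z_{ij}=e^{-2H_+(G')}\ge e^{-2H(G)}.
\]
Summing over $G'$ gives $|\mathcal G(G)|e^{-2H(G)}\le\prod_{i,j}(1+z_{ij})\le e^{4|G|}$. Hence $|G|+\log|\mathcal G(G)|\le5H(G)$. $\blacksquare$\\

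\noindent{\bf Proof of Proposition \ref{prop:star}:} Let $a=\{(\log p)/(16n)\}^{1/2}$, and let $\omega_2,\ldots,\omega_p$ be independent Bernoulli$(1/2)$ parameters. Given $\omega$, let $X_1$ and $X_j-a\omega_jX_1$, $j\ge2$, be independent standard normal variables. We observe $n$ copies of $\bar\tau^{-1/2}(X_1,\ldots,X_p)$, where $\bar\tau=(\tau_1+\tau_2)/2$. The precision matrix has $\theta^0_{1j}=-\bar\tau a\omega_j$ and no other edges. Since $pa^2\to0$, it belongs to $\mathcal S$ for all $\omega$ when $n$ is large.

Let ${\bf z}_j\in\mathbb R^n$ collect the observations of $X_j$, and put $\nu=a\|{\bf z}_1\|_2$ and $Y_j={\bf z}_j^\top{\bf z}_1/\|{\bf z}_1\|_2$. The variables $Y_j-\nu\omega_j$ are standard normal. Given the data, the $\omega_j$ are independent, with odds $\exp(\nu Y_j-\nu^2/2)$ in favour of $\omega_j=1$. With probability tending to one, $\nu^2\le(\log p)/8$ and $\max_j(Y_j-\nu\omega_j)\le(2\log p)^{1/2}$. So the event that all the odds are at most $p^{9/16}$, which depends only on the data, has probability tending to one.

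On this event, if at least $p/8$ of the entries $\check\theta_{1j}$, $j\ge2$, are non-zero, the posterior probability that all of them are true edges is at most
\[
\big\{1-(1+p^{9/16})^{-1}\big\}^{p/8}\to0 .
\]
The assumption on $\check\Theta$ therefore implies that, with probability tending to one, fewer than $p/8$ of these entries are non-zero. Also $\sum_j\omega_j\ge3p/8$ with probability tending to one. When both events occur, at least $p/4$ edges are estimated as zero, and $\|\check\Theta-\Theta_0\|_F^2\ge\bar\tau^2a^2p/4$. The supremum over $\mathcal S$ is at least the average over $\omega$, and the result follows. $\blacksquare$

\end{document}
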